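# Active Learning with Disagreement Hypergraphs: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The disagreement graph of a hypothesis set records how often each pair of hypotheses disagrees. Recording the same for all groups of at most $k$ hypotheses gives the *disagreement hypergraph of order $k$*. We ask how large $k$ must be for this object to determine the label complexity of agnostic active learning. The answer is about the square root of the label complexity itself.

Suppose that a problem can be learned to excess error $\epsilon$, at noise level $\nu\ge\epsilon$, with $m\ge\nu^2/\epsilon^2$ labels. We show that every problem with the same hypergraph of order $O(\sqrt m\log(1/\epsilon))$ can be learned with $O(m^2)$ labels, after constant-factor changes in $\nu$ and $\epsilon$. Both exponents are optimal. Agreement up to order $c\sqrt m$ allows the second problem to need $\Omega(1/\epsilon)$ labels, and agreement up to order $2^{cm}$ still allows it to need $\Omega(m^2/\log m)$. We also give matching trade-offs for orders between $\sqrt m$ and $\sqrt m\log(1/\epsilon)$.

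## 1. Introduction

An active learner has free access to unlabeled points and pays for each label. How much it can save depends on how the hypothesis set $\mathcal H$ interacts with the input distribution. With little noise, some distributions allow error $\epsilon$ after $O(\log(1/\epsilon))$ requests, while others force $\Omega(1/\epsilon)$. Much of the theory of active learning seeks the statistics of unlabeled data that separate these cases.

The best known is the disagreement coefficient (Hanneke, 2007), which governs algorithms such as IWAL (Beygelzimer et al., 2009). Finer bounds use the splitting index (Dasgupta, 2005), confidence-rated prediction (Zhang and Chaudhuri, 2014), or experimental design (Katz-Samuels et al., 2021). Price and Zhou (2023) come within a log-covering-number factor of the optimal algorithm when the noise is small relative to $\epsilon$. All these quantities involve the joint behavior of arbitrarily many hypotheses.

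Cortes et al. (2019) introduced a much simpler statistic, the *disagreement graph*. Its vertices are the hypotheses, and each edge carries the average disagreement of its endpoints. They use it to sharpen the pruning rule of IWAL. Their label bounds nevertheless retain the disagreement coefficient, because IWAL requests a label whenever some two members of the whole version space disagree.

The weight of an edge and the request probability of IWAL are the same quantity, the probability that a group is not unanimous, evaluated on the smallest and the largest groups. This suggests a question that, to our knowledge, has not been studied: *how large must the groups be before their disagreement probabilities determine the label complexity?*

We show that label complexity $m$ is detected by groups of size about $\sqrt m$, however large $\mathcal H$ is, and that substantially smaller groups do not suffice. More precisely, take the noise level comparable to $\epsilon$. Groups of size $\Theta(J\sqrt m)$ then leave an uncertainty factor of $(m\epsilon)^{-1/J}$, apart from a log-covering-number factor that is itself needed in general.

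The proof first characterizes the agnostic label complexity, for every marginal and noise level, through a configuration that we call a *noisy star*. It then uses low-degree polynomials to carry noisy stars from one problem to another. The square root appears because polynomials of degree $k$ resolve distances of order $1/k^2$ at the end of an interval.

Section 2 sets up the model, and Section 3 reviews the closest earlier results. Section 4 introduces noisy stars. Section 5 presents the square-root law, and Section 6 shows that it is optimal. All proofs are in Appendix A.

## 2. Preliminaries

We use labels in $\{0,1\}$, the zero-one loss, and a finite hypothesis set $\mathcal H$. We identify an input point with its vector of predictions $x=(x_h)_{h\in\mathcal H}$. This does not change the label complexity defined below, since a learner can ignore any other features and an adversary can make the labels independent of them. A *problem* $\mathsf A$ is thus a probability distribution on $\{0,1\}^{\mathcal H}$.

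For nonempty $S\subseteq\mathcal H$, let
$$\mathcal L(S)=\Pr_{x\sim\mathsf A}\big[x_h\ne x_{h'}\text{ for some }h,h'\in S\big].$$
The *disagreement hypergraph of order $k$* is the collection of weights $\mathcal L(S)$ with $|S|\le k$. We write $\mathsf A\equiv_k\mathsf B$ when two problems have the same hypergraph of order $k$. Order 2 is the disagreement graph, with edge lengths $\mathcal L(h,h')$. We denote by $\mathcal N(\epsilon)\le|\mathcal H|$ the size of a smallest $\epsilon$-cover of $\mathcal H$ for these lengths.

For a distribution $\mathcal D$ of labeled points, let $R(h)=\Pr[x_h\ne y]$ and $R^*=\min_hR(h)$. The learner knows the marginal, watches an unlimited i.i.d. stream, requests some labels, and returns $\widehat h\in\mathcal H$. Since it can wait, each request amounts to choosing a vector $x$ in the support and receiving an independent label from $\mathcal D(\cdot\mid x)$.

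The *label complexity* $\Lambda_{\mathsf A}(\nu,\epsilon)$ is the least $n$ such that some randomized learner with at most $n$ requests achieves
$$\Pr\big[R(\widehat h)\le R^*+\epsilon\big]\ge 2/3$$
for every $\mathcal D$ with marginal $\mathsf A$ and $R^*\le\nu$.

Logarithms are natural, $u_+=\max(u,0)$, and $C$ denotes a sufficiently large universal constant.

## 3. Background on Label Complexity and Inclusion–Exclusion

Two lines of work are closest to ours.

The first characterizes label complexity through alternatives that are hard to distinguish from one reference labeling. This idea underlies the extended teaching dimension (Hegedűs, 1995) and the star number (Hanneke and Yang, 2015). For a fixed marginal, Price and Zhou (2023) relate label complexity to how well noise-resistant queries can split a distribution over $\mathcal H$. Their result requires $\epsilon\ge C\nu$. It loses a log-covering-number factor, as well as constant factors in $\nu$ and $\epsilon$. For small $\epsilon$ and a worst-case marginal, Hanneke (2025) showed that the leading term is the VC dimension times $\nu^2/\epsilon^2$, with no disagreement coefficient.

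The second is approximate inclusion–exclusion. Linial and Nisan (1990) showed that the intersections of at most $k\le\sqrt N$ out of $N$ events determine the probability of their union up to a factor $\Theta(N/k^2)$. Applied to the events $\{x_h\neq x_g\}$ for a fixed $g$, this says that the request probability of IWAL is determined up to a constant only at order about $\sqrt{|\mathcal H|}$. The order that we obtain for the optimal label complexity can be exponentially smaller.

## 4. Noisy Stars

In this section, we characterize $\Lambda(\nu,\epsilon)$ for all $\epsilon\le\nu$. The hard configurations start from a reference labeling. Each candidate hypothesis becomes the winner once some of its mistakes are relabeled, and each point is relabeled for only a few candidates.

**Definition 1.** A *$(\nu,\epsilon)$-star of size $s$* for a problem consists of a labeled distribution $\mathcal D_0$ with that marginal, a distribution $\pi$ on $\mathcal H$, and flip probabilities $t_h(x,y)\in[0,1]$ that vanish when $x_h=y$. Write $R_0$ for the risk under $\mathcal D_0$, $R_0^*$ for its minimum over $\mathcal H$, and $T_h=\mathbb E_{\mathcal D_0}[t_h]$. We require, for all $(x,y)$ and all $h$ in the support of $\pi$,
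$$\mathbb E_{h'\sim\pi}\,t_{h'}(x,y)\le 1/s,\tag{S1}$$
$$R_0(h)-T_h\le\nu,\tag{S2}$$
$$2T_h\ge R_0(h)-R_0^*+\epsilon.\tag{S3}$$

A star of size $s$ also has every smaller size. If (S1) holds, while (S2) and (S3) hold on a set of $\pi$-probability $q$, then conditioning on that set gives a star of size $qs$.

**Theorem 1.** *For every problem and all $0<\epsilon\le\nu$, the following hold.*

1. *If there is a $(\nu,\epsilon)$-star of size $s\ge64\nu/\epsilon$, then $\Lambda(\nu,\epsilon/2)>s/3$.*
2. *If $s\ge\nu^2/\epsilon^2$ and there is no $(12\nu,\epsilon)$-star of size $s$, then $\Lambda(\nu,40\epsilon)\le Cs\log\mathcal N(\epsilon)$.*

The condition $s\ge\nu^2/\epsilon^2$ is mild. For $\epsilon$ small relative to $\nu$, the two-point argument of Kääriäinen (2006) shows that $\Omega(\nu^2/\epsilon^2)$ labels are necessary as soon as the graph has an edge of length between $\nu/2$ and $\nu$.

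Theorem 1 thus extends the characterization of Price and Zhou to accuracies far below the noise level, although our learner, unlike theirs, is not efficient. The upper bound tracks information about the best hypothesis, as in Russo and Van Roy (2016), and removes the prior by minimax duality, as in Bubeck et al. (2015).

## 5. The Square-Root Law

In this section, we show that the hypergraph detects noisy stars. We begin with the moments that it determines.

**Lemma 1.** *Let $\mathsf A\equiv_k\mathsf B$, fix $g\in\mathcal H$, and set $z_h=1\{x_h\ne x_g\}$. Every polynomial of degree less than $k$ in $(z_h)_{h\in\mathcal H}$ has the same mean under $\mathsf A$ and $\mathsf B$.*

We next place polynomials between the piecewise linear functions that arise from Definition 1. Such sandwiches are a standard tool for bounded independence (Bazzi, 2009). The amplification step in both constructions is the one used by Diakonikolas et al. (2010).

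**Lemma 2.** *For integers $d,J\ge1$ and $0<\alpha\le1/d^2$, there is a polynomial $\Phi$ of degree at most $2Jd$ such that, for $w\in[0,1]$,*
$$\min(w,\alpha)\le\Phi(w)\le\min(w,3/d^2)+\alpha(4d^2\alpha)^J.$$

**Lemma 3.** *For $0<\zeta\le1/4$ and $u_0\in[-1,1]$, there is a polynomial $\Psi$ of degree at most $C\zeta^{-1}\log(1/\zeta)$ such that, for $u\in[-1,1]$,*
$$(u-2\zeta)_+-\zeta|u-u_0|\le\Psi(u)\le(u-\zeta)_++\zeta|u-u_0|.$$

Two problems with the same hypergraph can have very different supports, so a reference labeling cannot be copied from one to the other. We obtain a new one by linear programming duality.

**Theorem 2.** *Let $0<\epsilon\le\nu$, and let $d,J\ge1$ be integers with $d^2\ge3\cdot10^5\nu/\epsilon$. Suppose that $\mathsf A\equiv_k\mathsf B$ with $k\ge C\big(Jd+\frac\nu\epsilon\log\frac{2\nu}\epsilon\big)$. If $\mathsf B$ has a $(\nu,\epsilon)$-star of size*
$$s=200d^2\big(1+(d^2\epsilon)^{-1/J}\big),$$
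*then $\mathsf A$ has a $(6\nu,\epsilon/2)$-star of size $d^2/24$.*

Theorems 1 and 2 together give our main result.

**Theorem 3 (Square-root law).** *Let $0<\epsilon\le\nu\le1$, let $m\ge\nu^2/\epsilon^2$, and let $J\ge1$ be an integer. Suppose that $\mathsf A\equiv_k\mathsf B$ with*
$$k\ge C\Big(J\sqrt m+\frac\nu\epsilon\log\frac{2\nu}\epsilon\Big).$$
*If $\Lambda_{\mathsf A}(72\nu,\epsilon/4)\le m$, then $\log\mathcal N(\epsilon)\le2m$ and*
$$\Lambda_{\mathsf B}(\nu,40\epsilon)\le Cm\big(1+(m\epsilon)^{-1/J}\big)\log\mathcal N(\epsilon).$$

**Corollary 1.** *Let $0<\epsilon\le\nu\le1$ and $m\ge\nu^2/\epsilon^2$. If $\Lambda_{\mathsf A}(72\nu,\epsilon/4)\le m$ and $\mathsf A\equiv_k\mathsf B$ with $k\ge C\sqrt m\log(2/\epsilon)$, then*
$$\Lambda_{\mathsf B}(\nu,40\epsilon)=O\big(m\log\mathcal N(\epsilon)\big)=O(m^2).$$

Neither the order nor the last bound depends on $|\mathcal H|$. For example, when $\nu$ is comparable to $\epsilon$, learnability with $\operatorname{polylog}(1/\epsilon)$ labels is certified by the disagreements within groups of $\operatorname{polylog}(1/\epsilon)$ hypotheses.

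## 6. Optimality of the Law

In this section, we show that neither exponent in Corollary 1 can be lowered. Let $|\mathcal H|=N$, and let the *layer* $U_v$ be the uniform distribution on vectors with exactly $v$ ones. Our easy problems rely on the following search procedure.

**Lemma 4.** *Let $N=ma$ with $m$ even, and suppose that $\mathsf A\ge\mu U_a$ as measures for some $\mu>0$. Then*
$$\Lambda_{\mathsf A}\big(\mu/(20m),0\big)\le m+\lceil8\log(12N)\rceil.$$

We first show that the order in Theorem 3 is necessary, whatever constants multiply $\nu$ and $\epsilon$.

**Theorem 4.** *For every $K\ge1$ there is $c>0$ with the following property. Let $m\ge1/c$ be even, let $J\ge1$ be an integer, and let $\epsilon>0$ satisfy $(m\epsilon)^{-1/J}\ge1/c$. Then there are problems $\mathsf A\equiv_k\mathsf B$ with $k\ge cJ\sqrt m$ and $|\mathcal H|\le1/\epsilon$ such that*
$$\Lambda_{\mathsf A}(K\epsilon,0)\le m+C\log\frac1\epsilon,\qquad\Lambda_{\mathsf B}(\epsilon/K,K\epsilon)\ge c\,m\,(m\epsilon)^{-1/J}.$$

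The construction uses divided differences on quadratically spaced nodes. This device comes from the dual polynomials for OR and other symmetric functions (Špalek, 2008; Bun and Thaler, 2013).

For $\nu=\epsilon$ and $m\ge\log(1/\epsilon)$, Theorem 4 matches Theorem 3 for every $J$ in its range, up to constants and the factor $\log\mathcal N(\epsilon)$. We note two consequences.

First, take $J=1$. Two problems can agree up to order $k$ while their label complexities are $O(k^2+\log(1/\epsilon))$ and $\Omega(1/\epsilon)$. Hence no statistic of the disagreement graph, or of a hypergraph of any fixed order, determines whether active learning gives exponential savings.

Second, take $\nu=\epsilon$ small and $\log(1/\epsilon)\le m\le\epsilon^{-1/10}$, and put $\ell=\log(1/\epsilon)/\log m$. Theorem 3 with $J=\lceil\ell\rceil$ gives $O(m^3)$ labels for $\mathsf B$. Theorem 4 with $J=\lfloor\ell/5\rfloor$ gives a pair with label complexities $O(m)$ and $\Omega(m^5)$. The least order that guarantees a cubic bound is therefore
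$$\Theta\Big(\sqrt m\;\frac{\log(1/\epsilon)}{\log m}\Big).$$

Finally, a nearly quadratic loss remains even at exponentially large order.

**Theorem 5.** *For every sufficiently large even $m$, there are problems $\mathsf A\equiv_k\mathsf B$ with $k=2^{m/2}$ such that*
$$\Lambda_{\mathsf A}\big(1/(20m),0\big)=O(m),\qquad\Lambda_{\mathsf B}\big(0,1/(2m)\big)=\Omega(m^2/\log m).$$

## 7. Conclusion

We determined how far the disagreement graph must be extended before it controls agnostic label complexity. Groups of about $\sqrt m$ hypotheses are necessary and sufficient to detect label complexity $m$, and they determine it up to a quadratic loss that is optimal within a logarithm.

The results are information-theoretic. They concern exact hypergraph weights, proper learners, and an unlimited unlabeled stream. We leave open how the required order changes when the weights are known only approximately, and whether the term $(\nu/\epsilon)\log(2\nu/\epsilon)$ in Theorem 3 can be dropped.

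## A. Proofs

Throughout, $\mathbb E_h$ denotes expectation over $h\sim\pi$.

### Proof of Theorem 1, part 1

Put $\alpha=1/s$. Let $\mathcal D_h$ be obtained from $\mathcal D_0$ by flipping the label of $(x,y)$ with probability $t_h(x,y)$, and let $R_h$ be its risk function. By (S2), $R_h(h)=R_0(h)-T_h\le\nu$.

Run a learner with $n\le s/3$ requests on $\mathcal D_0$, and call its output $g$. Draw $h\sim\pi$ independently, and toss a flip coin for each requested label. By (S1), some coin calls for a flip with probability at most $n\alpha\le1/3$. This couples the run with a run on $\mathcal D_h$, and the two coincide when no flip occurs.

Let $W_h=\mathbb E_{\mathcal D_0}[t_h1\{x_g\ne y\}]$, so that $R_h(g)=R_0(g)+T_h-2W_h$. By (S1), $\mathbb E_hW_h\le\alpha R_0(g)$. With probability at least $3/4$, therefore, $W_h\le4\alpha R_0(g)$. In that event,
$$R_h(g)-R_h(h)\ge(1-8\alpha)R_0^*+2T_h-R_0(h).$$

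If $R_0^*\le2\nu$, then (S3) bounds the right-hand side below by $\epsilon-16\alpha\nu\ge3\epsilon/4$. If $R_0^*>2\nu$, then (S2) gives $2T_h-R_0(h)\ge R_0(h)-2\nu>0$, and the right-hand side exceeds $7\nu/4$.

In both cases the excess risk is larger than $\epsilon/2$. Averaged over $h$, the learner thus fails on $\mathcal D_h$ with probability at least $3/4-1/3>1/3$. ∎

### Proof of Theorem 1, part 2

There are finitely many deterministic learners with a given budget. By the minimax theorem, it suffices to achieve failure probability at most $3/10$ against each finitely supported prior on distributions $\mathcal D$ with $R^*\le\nu$.

Fix a smallest $\epsilon$-cover. Assign to each $\mathcal D$ a member $Z$ of the cover with $R(Z)\le R^*+\epsilon\le2\nu$.

*The requests.* Let $\kappa=1/(4000s)$. While the label of some $x$ has posterior mutual information more than $\kappa$ with $Z$, request that label. By the chain rule, the expected number of requests is at most $\kappa^{-1}\log\mathcal N(\epsilon)$. Except with probability $1/10$, the loop therefore stops within $10\kappa^{-1}\log\mathcal N(\epsilon)$ requests. If it does not, we abort.

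Condition on a history at which the loop stops. Let $\pi$ be the posterior law of $Z$. Let $\mathcal D_h$ be the posterior mean of $\mathcal D$ given $Z=h$, with risk function $R_h$. Put $e_h(x)=\mathcal D_h(y\ne x_h\mid x)$, so that $\mathbb E_xe_h=R_h(h)\le2\nu$.

*A reference labeling.* Let $\bar{\mathcal D}=\mathbb E_h\mathcal D_h$. The squared Hellinger distance $\mathsf H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ is at most the KL divergence. The stopping condition thus gives, for every $x$,
$$\mathbb E_h\,\mathsf H^2\big(\mathcal D_h(\cdot\mid x),\bar{\mathcal D}(\cdot\mid x)\big)\le\kappa.$$
A nonnegative random variable exceeds twice its mean with probability less than $1/2$. Hence some $h'$, depending on $x$, has squared distance at most $2\kappa$ and also satisfies $e_{h'}(x)\le2\mathbb E_he_h(x)$. Define $\mathcal D_0(\cdot\mid x)=\mathcal D_{h'}(\cdot\mid x)$. The learner returns a minimizer $g$ of $R_0$ over $\mathcal H$.

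Let $c(x)$ be a most likely label under $\mathcal D_0$, and let $\xi(x)\le1/2$ be the probability of the other label. Since $\xi\le e_{h'}$, we have $\mathbb E_x\xi\le4\nu$. Put
$$\xi_h(x)=\mathcal D_h(y\ne c(x)\mid x),\qquad\delta_h=\big|\sqrt{\xi_h}-\sqrt\xi\big|.$$
The triangle inequality for $\mathsf H$ gives $\mathbb E_h\delta_h(x)^2\le6\kappa$ for every $x$.

*A candidate star.* Set $t_h(x,y)=\min(1,64\delta_h(x)^2)$ when $y=c(x)\ne x_h$, and $t_h(x,y)=0$ otherwise. Then $\mathbb E_ht_h\le384\kappa$.

If $x_h\ne c(x)$ and $t_h(x,c(x))<1$, then $\xi_h\le(2^{-1/2}+1/8)^2<3/4$, so $e_h>1/4$. Consequently,
$$R_0(h)-T_h\le\mathbb E_x[\xi+4e_h]\le12\nu.\tag{1}$$

Let $S$ be the set of $h$ that satisfy (S3). If $\pi(S)\ge1/10$, conditioning on $S$ gives a $(12\nu,\epsilon)$-star of size $1/(3840\kappa)>s$. Hence $\pi(S)<1/10$.

*The error outside $S$.* For $h\notin S$, inequality (1) and the failure of (S3) give
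$$\mathcal L(h,g)\le R_0(h)+R_0^*\le24\nu+\epsilon\le25\nu.$$

Let $e_h^0(x)=\mathcal D_0(y\ne x_h\mid x)$. We claim that
$$e_h^0-e_h\le(1-\xi)\,t_h(x,c(x))+2\delta_h\sqrt\xi.$$
If $x_h=c(x)$, the left-hand side is $\xi-\xi_h\le2\delta_h\sqrt\xi$. Otherwise it is $\xi_h-\xi\le\min(1-\xi,\ \delta_h^2+2\delta_h\sqrt\xi)$, and the claim follows from $1-\xi\ge1/2$.

For $h\notin S$, the claim and the Cauchy–Schwarz inequality yield
$$\begin{aligned}R_h(g)-R_h(h)&=R_0^*-R_0(h)+2\,\mathbb E_x\big[1\{x_g\ne x_h\}(e_h^0-e_h)\big]\\&\le R_0^*-R_0(h)+2T_h+4\sqrt{25\nu\,\mathbb E_x[\delta_h^2\xi]}\\&\le\epsilon+4\sqrt{25\nu\,\mathbb E_x[\delta_h^2\xi]}.\end{aligned}$$
Since $\mathbb E_h\mathbb E_x[\delta_h^2\xi]\le24\kappa\nu$, the last term has $\pi$-mean at most $4\nu\sqrt{600\kappa}\le2\nu/\sqrt s\le2\epsilon$.

Adding $R(Z)-R^*\le\epsilon$, we find that the nonnegative variable $1\{Z\notin S\}(R(g)-R^*)$ has posterior mean at most $4\epsilon$. It exceeds $40\epsilon$ with probability at most $1/10$. Together with aborting and the event $Z\in S$, this bounds the failure probability by $3/10$. ∎

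### Proof of Lemma 1

On Boolean vectors, these polynomials are spanned by the products $\prod_{h\in S}(1-z_h)$ with $|S|<k$. Such a product has mean $1-\mathcal L(S\cup\{g\})$. ∎

### Proof of Lemma 2

Write $w=\sin^2\vartheta$ and consider the Fejér kernel
$$F(w)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2=\frac1{d^2}\sum_{i,j=1}^d\cos\big(2(i-j)\vartheta\big).$$
It is a polynomial of degree $d-1$ in $w$, and $0\le F\le\min(1,1/(d^2w))$. Using $|\sin j\vartheta|\le|j|\,|\sin\vartheta|$, we also have
$$1-F\le\frac{2w}{d^2}\sum_{i,j}(i-j)^2\le d^2w.$$

Let $\Theta(w)=\Pr[\mathrm{Bin}(2J-1,F(w))\ge J]$. Markov's inequality gives $\Theta\le2F$. A union bound over sets of $J$ failed trials gives $1-\Theta\le(4d^2w)^J$.

Set $\Phi=\Theta w+(1-\Theta)\alpha$. Its degree is at most $2Jd$, and its value lies between $w$ and $\alpha$, which proves the lower bound. For $w\ge\alpha$, we have $\Phi\le w$ and $\Phi\le2/d^2+\alpha\le3/d^2$. For $w\le\alpha$, we have $\Phi\le w+\alpha(4d^2\alpha)^J$. ∎

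### Proof of Lemma 3

By Jackson's theorem, a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $O(\lambda/n)$ of a polynomial of degree $n$. Apply it to the function that equals $1/8$ on $[-1,\zeta]$, equals $7/8$ on $[2\zeta,1]$, and is linear in between. We obtain a polynomial of degree $O(1/\zeta)$ with values in $[0,1]$ that is at most $1/4$ on the first interval and at least $3/4$ on the second.

Let $\chi$ be the probability that a majority of $O(\log(1/\zeta))$ independent trials succeed, when each succeeds with probability given by this polynomial. By Hoeffding's inequality, we can ensure $\chi\le\zeta$ on the first interval and $\chi\ge1-\zeta$ on the second.

Let $\chi^*$ equal $0$ on the first interval, $1$ on the second, and $\chi$ in between. Then $\Psi^*(u)=\int_{-1}^u\chi^*$ lies between $(u-2\zeta)_+$ and $(u-\zeta)_+$. The polynomial $\Psi(u)=\Psi^*(u_0)+\int_{u_0}^u\chi$ differs from $\Psi^*(u)$ by at most $\zeta|u-u_0|$. ∎

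### Proof of Theorem 2

Take the star of $\mathsf B$. Condition $\pi$ on whichever of the events $\{R_0(h)>110\nu\}$ and $\{R_0(h)\le110\nu\}$ has probability at least $1/2$. Then $\mathbb E_ht_h\le\alpha:=2/s$. Put
$$\beta=3/d^2,\qquad\gamma=\alpha(4d^2\alpha)^J,\qquad\zeta=\epsilon/(10^5\nu).$$
We have $\alpha\le1/(100d^2)$ and $4d^2\alpha\le(d^2\epsilon)^{1/J}$, so $\gamma\le\epsilon/100$. Moreover, $\alpha\le\beta\le\zeta$.

Let $w$ be any $[0,1]$-valued polynomial of degree at most two in the variables $z_h$. Lemmas 1 and 2 give
$$\mathbb E_{\mathsf B}\min(w,\alpha)\le\mathbb E_{\mathsf A}\min(w,\beta)+\gamma.\tag{2}$$
Primes will denote the objects that we construct for $\mathsf A$.

**Case 1: $R_0(h)>110\nu$ on the support of $\pi$.** Let $p(x)=\min_y\pi(x_h\ne y)$ and $q=p(1-p)$, so that $q\le p\le2q$. For any choice of reference hypothesis, $q=(\mathbb E_hz_h)(1-\mathbb E_hz_h)$, which has degree two.

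For each $(x,y)$, we have $\mathbb E_h[1\{x_h\ne y\}-t_h]\ge(p-\alpha)_+$. Thus (S2) gives $\mathbb E_{\mathsf B}(q-\alpha)_+\le\nu$. Since $q$ has the same mean in both problems, (2) implies
$$\mathbb E_{\mathsf A}(p-2\beta)_+\le2\,\mathbb E_{\mathsf A}(q-\beta)_+\le2(\nu+\gamma)\le3\nu.$$

Let $\mathcal D_0'$ label each point by the $\pi$-majority vote. For $h$ in the support of $\pi$, set $t_h'=\min(1,2\beta/p)$ where $h$ contradicts this label, and $t'_h=0$ elsewhere. Then $\mathbb E_ht_h'\le2\beta$ and
$$\mathbb E_h[R_0'(h)-T_h']=\mathbb E_{\mathsf A}(p-2\beta)_+\le3\nu.$$
So $R_0'(h)-T_h'\le6\nu$ with $\pi$-probability at least $1/2$. If such an $h$ also has $R_0'(h)\ge13\nu$, then $2T_h'\ge R_0'(h)+\nu$, which implies (S3).

It remains to bound the mass of $S=\{h\in\operatorname{supp}\pi:R_0'(h)<13\nu\}$. This set has diameter at most $26\nu$ in the common graph. If it is nonempty, fix $g\in S$. In $\mathsf B$, every $h\in S$ satisfies
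$$\mathbb E_{\mathcal D_0}[t_h1\{x_g\ne y\}]\ge T_h-26\nu\ge R_0(h)-27\nu\ge R_0(g)-53\nu\ge R_0(g)/2.$$
The left-hand side has $\pi$-mean at most $\alpha R_0(g)$, so $\pi(S)\le2\alpha\le1/4$.

Both conditions therefore hold with probability at least $1/4$. Conditioning gives a $(6\nu,\epsilon)$-star of size $1/(8\beta)=d^2/24$.

**Case 2: $R_0(h)\le110\nu$ on the support of $\pi$.** Let $g$ minimize $R_0$, so that $R_0(g)\le110\nu$, and define $z$ relative to $g$. The set $\mathcal F=\{f:\mathcal L(f,g)\le250\nu\}$ contains the support of $\pi$.

Describe a labeling by $b(x)=\Pr[y\ne x_g\mid x]$. The risk of $f$ is then $\mathbb E[z_f+b(1-2z_f)]$.

Let $\mathcal P$ be the polytope of functions $(b,(\tau_h)_h)$ on the support of $\mathsf A$ such that
$$0\le b\le1,\qquad0\le\tau_h\le(1-b)z_h,\qquad\mathbb E_h\tau_h\le\beta(1-b).$$
A point of $\mathcal P$ defines a labeling $\mathcal D_0'$ and flips $t_h'(x,x_g)=\tau_h(x)/(1-b(x))$, with $0/0=0$. The other label is never flipped. These flips satisfy $\mathbb E_ht_h'\le\beta$ and $T_h'=\mathbb E_{\mathsf A}\tau_h$.

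We claim that some point of $\mathcal P$ satisfies
$$\max_{f\in\mathcal F}|R_0(f)-R_0'(f)|+\mathbb E_h(T_h-T_h')_+\le\epsilon/20.\tag{3}$$
The left-hand side is the maximum, over $\lambda\in\mathbb R^{\mathcal F}$ with $\|\lambda\|_1\le1$ and $\omega\in[0,1]^{\mathcal H}$, of
$$\sum_f\lambda_f\big(R_0(f)-R_0'(f)\big)+\mathbb E_h\,\omega_h(T_h-T_h').\tag{4}$$
This expression is affine in the point of $\mathcal P$ and linear in $(\lambda,\omega)$. By the minimax theorem, it suffices to make (4) at most $\epsilon/20$ for each fixed $(\lambda,\omega)$.

Put $u=\sum_f\lambda_f(1-2z_f)\in[-1,1]$ and $u_0=\sum_f\lambda_f$. Each $z_f$ has the same mean in both problems. Hence (4) equals $V_{\mathsf B}-V_{\mathsf A}$, where $V$ is the value of $\mathbb E[bu]+\mathbb E_h\omega_hT_h$ for the labeling and flips of the problem concerned.

For $r>0$, define
$$M_r(x)=\max\big\{\mathbb E_h\omega_ht_h:\ 0\le t_h\le z_h,\ \mathbb E_ht_h\le r\big\}.$$
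Filling the coordinates in decreasing order of $\omega_h$ shows that
$$M_r=\int_0^1\min\big(r,\ \mathbb E_h[z_h1\{\omega_h>\sigma\}]\big)\,d\sigma.$$
By (2), $\mathbb E_{\mathsf B}M_\alpha\le\mathbb E_{\mathsf A}M_\beta+\gamma$.

In $\mathsf B$, the quantity $\mathbb E_h\omega_ht_h(x,y)$ is at most $M_\alpha(x)$ when $y=x_g$, and at most $\alpha$ otherwise. Also $\mathbb E_{\mathsf B}b=R_0(g)\le110\nu$. Therefore
$$V_{\mathsf B}\le\mathbb E_{\mathsf B}[b(u+\alpha)+M_\alpha]\le\mathbb E_{\mathsf B}[(u-2\zeta)_++M_\alpha]+330\zeta\nu.$$

In $\mathsf A$, choose at each point the better of two options: $b=1$ with no flips, or $b=0$ with flips attaining $M_\beta$. Since $0\le M_\beta\le\zeta$, this gives
$$V_{\mathsf A}=\mathbb E_{\mathsf A}\max(u,M_\beta)\ge\mathbb E_{\mathsf A}[(u-\zeta)_++M_\beta].$$

Finally, $|u-u_0|\le2\sum_f|\lambda_f|z_f$ has mean at most $500\nu$ in each problem. Lemmas 1 and 3 give
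$$\mathbb E_{\mathsf B}(u-2\zeta)_+\le\mathbb E_{\mathsf A}(u-\zeta)_++1000\zeta\nu.$$
Combining these bounds, $V_{\mathsf B}-V_{\mathsf A}\le1330\zeta\nu+\gamma\le\epsilon/20$. This proves (3).

Fix a point satisfying (3). For $f\notin\mathcal F$, we have $R_0'(f)\ge250\nu-R_0'(g)\ge139\nu>R_0^*$. Hence $\min_fR_0'(f)\ge R_0^*-\epsilon/20$.

By Markov's inequality, $T_h'\ge T_h-\epsilon/10$ with $\pi$-probability at least $1/2$. Every such $h$ satisfies $R_0'(h)-T_h'\le2\nu$ and
$$2T_h'-R_0'(h)+\min_fR_0'(f)\ge\epsilon-\epsilon/5-\epsilon/10\ge\epsilon/2.$$
Conditioning gives a $(2\nu,\epsilon/2)$-star of size $1/(2\beta)=d^2/6$. ∎

### Proof of Theorem 3 and Corollary 1

Let $d=\lceil2000\sqrt m\rceil$, and let $s$ be as in Theorem 2. Since $m\ge\nu/\epsilon$, we have $d^2\ge3\cdot10^5\cdot12\nu/\epsilon$.

Suppose that $\mathsf B$ has a $(12\nu,\epsilon)$-star of size $s$. By Theorem 2, $\mathsf A$ has a $(72\nu,\epsilon/2)$-star of size $d^2/24\ge64\cdot144\nu/\epsilon$. Part 1 of Theorem 1 then gives $\Lambda_{\mathsf A}(72\nu,\epsilon/4)>d^2/72>m$, a contradiction.

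So $\mathsf B$ has no such star. Since $\nu^2/\epsilon^2\le s\le Cm(1+(m\epsilon)^{-1/J})$, part 2 of Theorem 1 gives the bound on $\Lambda_{\mathsf B}$.

Next, let $P$ be a maximal set of hypotheses at pairwise distances greater than $\epsilon$. It is an $\epsilon$-cover. Label $\mathsf A$ without noise by a uniformly random member of $P$. An output with error at most $\epsilon/4$ identifies this member, and a deterministic learner with $m$ requests has at most $2^m$ outputs. Thus $2^m/|P|\ge2/3$, and $\log\mathcal N(\epsilon)\le2m$.

For the corollary, take $J=\lceil\log(2/\epsilon)\rceil$. Then $(m\epsilon)^{-1/J}\le e$ and $(\nu/\epsilon)\log(2\nu/\epsilon)\le\sqrt m\log(2/\epsilon)$. ∎

### Proof of Lemma 4

Identify vectors with subsets of $\mathcal H$. Fix a risk minimizer $h^*$, and call a label wrong if it differs from $x_{h^*}$. A request distributed as $U_a$ receives a wrong label with probability at most $1/(20m)$.

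Partition $\mathcal H$ uniformly at random into $m$ numbered blocks of size $a$, and group them into $m/2$ consecutive pairs. Request the label of every block. Except with probability $1/20$, no label is wrong, and we learn the union $W$ of the pair that contains $h^*$.

Now request $n=\lceil8\log(12N)\rceil$ independent uniform $a$-subsets of $W$. Return the member of $W$ with the fewest mistakes on them.

We analyze this second stage with the true $W$, without conditioning on the outcome of the first. For each fixed pair index, a uniform $a$-subset of that pair's union has law $U_a$. Summing over the $m/2$ pairs, each second-stage label is wrong with probability at most $1/40$. By Markov's inequality, at most $n/8$ of them are wrong, except with probability $1/5$.

Each request separates $h^*$ from a given other member of $W$ with probability $a/(2a-1)\ge1/2$. By Hoeffding's inequality, every other member is separated from $h^*$ more than $n/4$ times, except with probability $Ne^{-n/8}\le1/12$.

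Outside these three events the output is $h^*$. Their total probability is at most $1/20+1/5+1/12=1/3$. ∎

### Proof of Theorem 4

Set
$$L=\lceil80K^2\rceil,\quad G=\Big\lfloor\frac{(m\epsilon)^{-1/J}}{60K}\Big\rfloor,\quad k=\big\lfloor J\sqrt{m/L}\big\rfloor,\quad a=GJ^2,\quad N=ma.$$
For $c$ small enough, we have $G\ge2$, $k\ge J$, and $k\ge cJ\sqrt m$. The choice of $G$ gives
$$5Km\epsilon\,(12G)^J\le1,\tag{5}$$
and in particular $N\le1/\epsilon$.

*Nodes and weights.* We use $k+2$ distinct integers in $[1,N]$:

- the *small* nodes $iJ$ for $1\le i\le J$;
- the node $a$;
- the *large* nodes $LGl^2$ for $J\le l\le k$.

Let $\rho(v)$ be proportional to $\prod_{v'\ne v}(v-v')^{-1}$, normalized so that $\rho(a)=1$. These are the weights of a divided difference, so $\sum_v\rho(v)Q(v)=0$ for every polynomial $Q$ of degree at most $k$. For $v\ne a$,
$$|\rho(v)|=\prod_{v'\ne v,a}\frac{|a-v'|}{|v-v'|}.$$

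Let $v=LGl^2$ be large. Each small node contributes a factor of at most $a/v=J^2/(Ll^2)$. The large node $LGj^2$ contributes at most $j^2/|l^2-j^2|$. We have the identity
$$\prod_{1\le j\le k,\ j\ne l}\frac{j^2}{|l^2-j^2|}=\frac{2\,(k!)^2}{(k-l)!\,(k+l)!}\le2.$$
Omitting the indices $j<J$ multiplies this product by at most $l^{2(J-1)}/((J-1)!)^2$. Using $J^{J-1}/(J-1)!\le e^{J-1}$, we obtain
$$|\rho(v)|\le\frac{2J^2e^{2(J-1)}}{L^Jl^2}.$$
Since $\sum_{l\ge J}l^{-2}\le2/J$ and $e^2/L\le1/2$,
$$\sum_{v\text{ large}}|\rho(v)|\le\frac{4J}L\Big(\frac{e^2}L\Big)^{J-1}\le\frac4L.\tag{6}$$

Now let $v=iJ$ be small. The large nodes contribute factors of at most one, so $|\rho(v)|\le(GJ)^{J-1}/((i-1)!\,(J-i)!)$. Summing over $i$ gives at most $(2GJ)^{J-1}/(J-1)!\le(6G)^{J-1}$. Altogether, $\sum_v|\rho(v)|\le3(6G)^{J-1}$.

*The problems.* Let $\lambda=20K\epsilon$. Give the layer $U_v$ mass $\lambda|\rho(v)|N/v$, in $\mathsf A$ if $\rho(v)>0$ and in $\mathsf B$ otherwise. By (5) and $J\le2^{J-1}$, the total mass is at most
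$$\lambda\cdot mGJ\cdot3(6G)^{J-1}\le5Km\epsilon(12G)^J\le1.$$
Place the remaining mass of each problem on the zero vector.

For $|S|=r$, the probability under $U_v$ that $S$ is not unanimous is
$$1-\frac{\binom vr+\binom{N-v}r}{\binom Nr}.$$
This is a polynomial in $v$ that vanishes at zero, so it equals $vQ_r(v)$ with $\deg Q_r<r$. For $r\le k$, the two weights of $S$ thus differ by $\lambda N\sum_v\rho(v)Q_r(v)=0$. Hence $\mathsf A\equiv_k\mathsf B$.

*Label complexities.* Since $\mathsf A\ge\lambda mU_a$, Lemma 4 gives the bound for $\mathsf A$. The same inequality shows that every edge of the common graph has length at least $2\lambda(1-1/m)\ge\lambda$.

In $\mathsf B$, choose $h$ uniformly. Label the points of the small layers by $x_h$, and all other points by $0$. By (6), $R(h)\le4\lambda/L\le\epsilon/K$. Every other hypothesis has excess risk at least $\lambda-2\epsilon/K>K\epsilon$, so the learner must return $h$.

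Fix a deterministic learner with $n$ requests, and follow the run in which every answer is $0$. Each request in this run would receive the answer $1$ for at most $J^2$ choices of $h$. The success probability is therefore at most $(nJ^2+1)/N$. Reaching $2/3$ requires $n\ge mG/2$, which is at least $cm(m\epsilon)^{-1/J}$ for $c$ small enough. ∎

### Proof of Theorem 5

Let $a=4^m$, $N=ma$, and $\mathsf A=U_a$. Lemma 4 gives the bound for $\mathsf A$, and all edges have length at least $1/m$. We build $\mathsf B$ on a random support, in the spirit of Austrin and Håstad (2011).

*Matching the hypergraph.* The polynomials of degree at most $k$ form a subspace of $L_2(U_a)$ of dimension $D\le(N+1)^k$. Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis with $\phi_1=1$. The subspace is invariant under coordinate permutations, which act transitively on the layer. Hence $\|\phi(x)\|^2$ is constant, and so it equals $D$.

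Draw $n_0=100D^3$ independent points $x^1,\dots,x^{n_0}$ from $U_a$, and let $\Gamma=n_0^{-1}\sum_i\phi(x^i)\phi(x^i)^\top$. Then $\mathbb E\|\Gamma-I\|_F^2\le D^2/n_0$. With probability at least $3/4$, we therefore have $\|\Gamma-I\|\le1/(5\sqrt D)$, and hence $\|\Gamma^{-1}-I\|\le1/(4\sqrt D)$.

On this event, the weights
$$w_i=n_0^{-1}\langle\phi(x^i),\Gamma^{-1}e_1\rangle\ge\frac{3}{4n_0}$$
satisfy $\sum_iw_i\phi(x^i)=e_1=\mathbb E_{U_a}\phi$. They define a probability distribution $\mathsf B$ with the same moments as $\mathsf A$ up to degree $k$. In particular, $\mathsf A\equiv_k\mathsf B$.

*Requests carry little information.* Prescribe the labels of at most $m^2$ sample points, and let $V$ be the set of consistent hypotheses. Any other sample point $x^i$ is independent of $V$. If $|V|\ge\sqrt N$, the Chernoff bound for sampling without replacement (Hoeffding, 1963) gives
$$\Pr\big[|x^i\cap V|>2|V|/m\big]\le e^{-\sqrt N/(3m)}.$$
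There are at most $(2n_0+1)^{m^2+1}=\exp(O(2^{m/2}m^3))$ choices of the prescription and of $i$, while $\sqrt N\ge2^m$. For large $m$, we can thus fix a sample for which the weights above exist and none of these events occurs.

*The lower bound.* Label $\mathsf B$ without noise by a uniformly random hypothesis. Accuracy $1/(2m)$ requires identifying it exactly. Consider a deterministic learner that succeeds with probability at least $2/3$ using $n\le m^2$ requests, none of them repeated.

Truncate its transcript as soon as the version space $V$ has fewer than $\sqrt N$ members. If this never happens, the conditional success probability is at most $N^{-1/2}$. It therefore happens with probability at least $1/2$. The entropy of the truncated transcript is then
$$\mathbb E\log(N/|V|)\ge\tfrac14\log N.$$

Each answer in this transcript equals $1$ with conditional probability at most $2/m$, so it has conditional entropy $O(m^{-1}\log m)$. The chain rule gives $n=\Omega(m\log N/\log m)=\Omega(m^2/\log m)$. ∎
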